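\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{define}{Definition}
\newtheorem{inequality}{Inequality}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eb}{\mathbb{E}}

\begin{document}
\title{A Short Regret Analysis of Thompson Sampling\\ with Virtual Helping Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Thompson sampling with Gaussian priors for bandits with rewards in $[0,1]$, with the sampling variance multiplied by $1/\gamma$. Pant, Hegde and Srinivas gave a logarithmic regret bound for $\gamma<4$ and a polynomial one for $\gamma\ge4$. We derive both from one short, self-contained argument. Jensen's inequality bounds the odds against a good sample of the best arm by an exponential. What remains is one Gaussian integral and one sum, and these are the same for every $\gamma$ and every number of plays. All constants are explicit, and the coefficient of the logarithm drops to $18/(\gamma\Delta_i)$ for an arm with gap $\Delta_i$.
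\end{abstract}

\noindent{\small\textbf{\textit{Impact Statement}---Rescaling the variance is an easy way to control how much Thompson sampling explores. The proof given here can be checked with elementary probability, and it traces the change in the guarantee at $\gamma=4$ to the convergence of a single integral.}}

\section{Introduction}
\IEEEPARstart{A}{n} agent in a stochastic multi-armed bandit (MAB) problem learns about an action only by taking it, and so has to weigh exploration against exploitation. Upper confidence bound algorithms do this by adding a bonus to each estimated reward~\cite{LaiRobbins,Auer}. Thompson sampling (TS) uses a random draw from a posterior distribution instead~\cite{Thompson}. Logarithmic regret bounds for TS were proved in~\cite{AG12,KKM,AG17}.

Pant, Hegde and Srinivas~\cite{PHS} introduced \emph{TS with Virtual Helping Agents} (TS-VHA), which combines several posterior draws. With Gaussian priors, their linear combiners multiply the sampling variance by a factor $1/\gamma$, and their main theorem bounds the regret for every $\gamma>0$. Its proof follows Agrawal and Goyal~\cite{AG17}. The hard step is to sum the expected odds $(1-p)/p$, where $p$ is the conditional probability that the sample of the best arm exceeds a threshold. In~\cite{PHS} the odds are written as the mean of a geometric variable, whose tail is estimated through maxima of Gaussian samples with two auxiliary cutoffs. A second argument takes over once the best arm has been played often enough.

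The same odds have been studied for neighbouring algorithms. The closest result we know is that of Jin et al.~\cite[Lemma~4]{MOTS}, who bound their sum independently of the horizon in a range that corresponds to $2<\gamma<4$. Hu et al.~\cite{Hu} sharpen the constants of~\cite{AG17} for $\gamma=1$. Both also treat small and large numbers of plays separately. Kim and Tewari~\cite{KimTewari} give logarithmic bounds in a range that corresponds to $\gamma\le4$, and Yan and Zhong~\cite{YanZhong} study inflated variances. These four works centre the samples at the ordinary sample mean, whereas TS-VHA uses a mean biased towards zero, and they do not cover $\gamma>4$.

In this paper, we replace the hard step with a direct computation. Let $\Phi$ be the standard normal distribution function. Jensen's inequality gives, in two lines,
\[
\frac{\Phi(w)}{\Phi(-w)}\le 2\exp\Big(\frac{v^2}{2}+\sqrt{\frac2\pi}\,w\Big)\qquad\text{for all real } w\le v.
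\]
The left side will be the odds, and $v$ the normalized estimation error of the best arm. Hoeffding's lemma controls the quadratic term, and the linear term makes the bound summable over the number of plays. We therefore need no geometric variables, maxima of samples or cutoffs for this step, and no split by the number of plays or the sign of the error.

The surrounding argument is known, and we reprove what we use. The three-term decomposition, the treatment of its two easy terms and the reduction to odds are from~\cite{AG17}; see also~\cite[Theorem~36.2]{LS}. Truncation of the odds at the horizon appears in~\cite[Theorem~1]{Giro}. Mazumdar et al.~\cite[Lemma~15]{Mazumdar} bound $\eb[1/p]$ by a constant through the exponential moment of a squared error. Computing such a moment with an auxiliary Gaussian variable is a textbook device~\cite[Chapter~2]{Wainwright}, and we claim no novelty for the Jensen estimate itself. Our contribution is to use it so that one computation gives the whole sum, for every $\gamma$.

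Sections~\ref{sec:MAB} and~\ref{sec:VHA} describe the problem and the algorithm. Section~\ref{sec:analysis} states and proves the regret bound and deduces the theorem of~\cite{PHS}. Section~\ref{sec:conclusion} concludes. The appendices contain the inequalities and the computation just described.

\section{The Stochastic Multi-armed Bandit Problem}
\label{sec:MAB}
There are $K\ge2$ arms, and the $l$th play of arm $i$ returns the reward $X_{i,l}\in[0,1]$. The entries of the table $X=(X_{i,l})$ are independent, and those of arm $i$ have a common unknown distribution with mean $\mu_i$. Arm $1$ has the largest mean, and $\Delta_i=\mu_1-\mu_i$. At time $t$ the agent plays an arm $i(t)$ and sees only its reward. The expected regret is
\begin{equation}\label{eq:regret}
\eb[R(T)]=\sum_{i}\Delta_i\sum_{t=1}^T\Pr(i(t)=i).
\end{equation}
Throughout, $\sum_i$ runs over the arms with $\Delta_i>0$.

\subsection{Thompson Sampling}
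Let $n_i(t)$ be one more than the number of plays of arm $i$ before time $t$. Thus $n_i(t)$ takes the values $1,2,\ldots$ at the successive plays of arm $i$. Put
\[
\hat\mu_{i,n}=\frac1n\sum_{l=1}^{n-1}X_{i,l}\quad(n\ge1),\qquad \hat\mu_i(t)=\hat\mu_{i,n_i(t)}.
\]
TS using Gaussian priors draws one sample from the posterior $\mathcal N(\hat\mu_i(t),1/n_i(t))$ of each arm and plays the arm whose sample is largest.

\section{Thompson Sampling with Virtual Helping Agents}
\label{sec:VHA}
TS-VHA draws $N$ independent samples from each posterior and forms a linear combination $\theta_i(t)$ of them. If the coefficients sum to $1$ and their squares sum to $1/\gamma$, we can write the algorithm as
\begin{equation}\label{eq:alg}
\theta_i(t)=\hat\mu_i(t)+\frac{Z_{i,t}}{\sqrt{\gamma\, n_i(t)}},\qquad i(t)=\arg\max_i\theta_i(t),
\end{equation}
where the $Z_{i,t}$ are standard normal and independent of each other and of $X$. The averaging combiner $\mathsf{C1}$ of~\cite{PHS} has $\gamma=N$, and the combiner $\mathsf{C2}$ is designed to have $\gamma=1/N$. Plain TS is the case $\gamma=1$. As in~\cite{PHS}, the analysis concerns the rule~\eqref{eq:alg} with an arbitrary $\gamma>0$.

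\section{Regret Analysis}
\label{sec:analysis}
Write $\ln^+u=\max(0,\ln u)$. A free exponent $a$ lets us state one bound for all $\gamma$.

\begin{thm}\label{thm:main}
Let $\gamma>0$, and let $a\in(0,1]$ satisfy $a\gamma<4$. For every $T\ge1$, TS-VHA using Gaussian priors satisfies
\begin{equation}\label{eq:main}
\eb[R(T)]\le\sum_i\left(\frac{18\ln^+(T\Delta_i^2)}{\gamma\Delta_i}+\frac{C\,T^{1-a}}{\Delta_i}+\frac{5.5}{\Delta_i}\right),
\end{equation}
where
\[
C=C(\gamma,a)=\frac{36\pi e^2}{a^2\gamma\sqrt{4-a\gamma}}\exp\left(\frac{a^2\gamma}{\pi(4-a\gamma)}\right).
\]
\end{thm}

For $\gamma<4$, the choice $a=1$ gives logarithmic regret. For $\gamma\ge4$, the exponent $1-a$ can be taken arbitrarily close to $1-4/\gamma$. In the notation of~\cite{PHS}, we obtain the following.

\begin{cor}[Theorem 1 of~\cite{PHS}]\label{cor:PHS}
Let $\beta\in[1,2)$, $\epsilon>0$ and $s=2\beta/\gamma-\epsilon$, where, as in~\cite{PHS}, $s>1$ if $\gamma<4$ and $s>0$ if $\gamma\ge4$. Take any constants $H(\beta)\ge0$ and $c'>0$, and put $c_i^1=18(H(\beta)+1)/(\gamma\Delta_i)$. There is a constant $g(\epsilon)$ such that the following holds for all $T\ge1$. For $\gamma\in(0,4)$,
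\[
\eb[R(T)]\le\sum_i\left(c_i^1\ln^+(T\Delta_i^2)+\Big(c'\big(g(\epsilon)+\zeta(s)\big)+1\Big)\Delta_i+\frac{9.5}{\Delta_i}\right),
\]
where $\zeta$ is the Riemann zeta function. For $\gamma\ge4$,
\[
\eb[R(T)]\le\sum_i\left(c_i^1\ln^+(T\Delta_i^2)+c'\Big(\frac{T^{1-s}-1}{1-s}+g(\epsilon)+1\Big)\Delta_i+\frac{9.5}{\Delta_i}\right).
\]
As in~\cite{PHS}, the constants $c'$ and $g(\epsilon)$ may vary with the arm.
\end{cor}

The bounds are printed in~\cite{PHS} with $\ln$ in place of $\ln^+$. The two agree when $T\Delta_i^2\ge1$. Otherwise $\ln^+$ has to be understood, since the printed bounds become negative as $\Delta_i\to0$ with $T$ fixed.

\subsection{Proof of Theorem~\ref{thm:main}}
Fix an arm $i$ with $\Delta_i>0$.

\begin{define}
Let $\delta=\Delta_i/3$. The two thresholds are $x_i=\mu_i+\delta$ and $y_i=x_i+\delta=\mu_1-\delta$.
\end{define}

\begin{define}
For $n\ge1$, let
\[
V_n=\sqrt{\gamma n}\,(\mu_1-\hat\mu_{1,n}),\qquad
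W_n=\sqrt{\gamma n}\,(y_i-\hat\mu_{1,n})=V_n-\delta\sqrt{\gamma n}.
\]
For real $w$, let $\Omega(w)=\Phi(w)/\Phi(-w)$.
\end{define}

Suppose that arm $i$ is played at time $t$. If $\theta_i(t)\le y_i$, then all samples are at most $y_i$. If not, then $\theta_i(t)>\hat\mu_i(t)+\delta$ or $\hat\mu_i(t)>x_i$. Hence
\begin{align}
\sum_{t=1}^T\Pr(i(t)=i)
&\le\sum_{t=1}^T\Pr\Big(\max_j\theta_j(t)\le y_i\Big)\tag{A}\label{eq:A}\\
&\quad+\sum_{t=1}^T\Pr\big(i(t)=i,\ \theta_i(t)>\hat\mu_i(t)+\delta\big)\tag{B}\label{eq:B}\\
&\quad+\sum_{t=1}^T\Pr\big(i(t)=i,\ \hat\mu_i(t)>x_i\big).\tag{C}\label{eq:C}
\end{align}

\subsection{Term (A)}
Fix $n\ge1$, and let $D_n$ count the times $t\le T$ with $n_1(t)=n$ and $\max_j\theta_j(t)\le y_i$. Condition on the whole table $X$, which fixes $W_n$. The event
\[
G_t=\Big\{n_1(t)=n,\ \max_{j\ne1}\theta_j(t)\le y_i\Big\}
\]
is then independent of $Z_{1,t}$. On $G_t$, the time $t$ is counted by $D_n$ if $Z_{1,t}\le W_n$. Otherwise $\theta_1(t)>y_i$ and arm $1$ receives its $n$th play, which can happen only once. Therefore
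\[
\eb[D_n\mid X]=\Phi(W_n)\sum_{t=1}^T\Pr(G_t\mid X),\qquad
\Phi(-W_n)\sum_{t=1}^T\Pr(G_t\mid X)\le1.
\]
Since also $D_n\le T$, we get $\eb[D_n\mid X]\le\min(T,\Omega(W_n))\le T^{1-a}\Omega(W_n)^a$. Summing over $n$,
\begin{equation}\label{eq:odds}
\text{Term (A)}=\sum_{n\ge1}\eb[D_n]\le T^{1-a}\sum_{n\ge1}\eb[\Omega(W_n)^a].
\end{equation}

\begin{lem}\label{lem:A}
We have $\sum_{n\ge1}\eb[\Omega(W_n)^a]\le C/\Delta_i^2$. Hence Term~\eqref{eq:A} is at most $C\,T^{1-a}/\Delta_i^2$.
\end{lem}
\begin{IEEEproof}
The computation is given in Appendix~\ref{app:lemma}.
\end{IEEEproof}

\subsection{Term (B)}
\begin{lem}\label{lem:B}
Term~\eqref{eq:B} is at most $18\ln^+(T\Delta_i^2)/(\gamma\Delta_i^2)+1/\Delta_i^2$.
\end{lem}
\begin{IEEEproof}
Let $z=\sqrt{2\ln^+(T\Delta_i^2)}$. A play counted in~\eqref{eq:B} has $Z_{i,t}>\delta\sqrt{\gamma n_i(t)}$, so $n_i(t)<z^2/(\gamma\delta^2)$ or $Z_{i,t}>z$. At most $z^2/(\gamma\delta^2)$ plays of arm $i$ are of the first kind. By Inequality~\ref{ineq:tail}, the expected number of the second kind is at most $Te^{-z^2/2}\le1/\Delta_i^2$.
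\end{IEEEproof}

\subsection{Term (C)}
\begin{lem}\label{lem:C}
Term~\eqref{eq:C} is at most $4.5/\Delta_i^2$.
\end{lem}
\begin{IEEEproof}
Each value of $n_i(t)$ occurs at no more than one play of arm $i$, and $\hat\mu_{i,n}\le\frac1n\sum_{l=1}^nX_{i,l}$. By Inequality~\ref{ineq:hoeffding}, the term is at most
\[
\sum_{n\ge1}\Pr(\hat\mu_{i,n}>\mu_i+\delta)\le\sum_{n\ge1}e^{-2n\delta^2}\le\frac1{2\delta^2},
\]
which equals $4.5/\Delta_i^2$.
\end{IEEEproof}

Adding the three bounds and using~\eqref{eq:regret} proves Theorem~\ref{thm:main}.

\subsection{Proof of Corollary~\ref{cor:PHS}}
The first and third terms in~\eqref{eq:main} are at most their counterparts in the corollary. The second equals $c'\Delta_i\,bT^{1-a}$, where $b=C/(c'\Delta_i^2)$.

For $\gamma<4$, take $a=1$ and any $g(\epsilon)\ge b$.

For $\gamma\ge4$, take $a=4/\gamma-\epsilon/2$ and any $g(\epsilon)\ge b^{2/\epsilon}$. Then $a\gamma<4$ and $0<s<s+\epsilon/2<a<1$. With $M=\max(T,g(\epsilon))\ge1$,
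\[
bT^{1-a}\le M^{\epsilon/2+1-a}\le M^{1-s}\le T^{1-s}+g(\epsilon)\le\frac{T^{1-s}-1}{1-s}+1+g(\epsilon).
\]
This proves the corollary.

\begin{remark}
In~\cite{PHS}, $g(\epsilon)$ is an unspecified cutoff beyond which an inequality involving $\epsilon$, $\gamma$ and $\Delta_i$ holds, so it may be increased freely. The choice above is explicit and, for their $c'$, involves no other parameters. Summing the geometric series in their proof gives $c'=e^{4\Delta_i/3}/(e^{2\Delta_i^2/9}-1)$. (The $-1$ is printed in the exponent there; the corollary covers either value.) This $c'$ is at least $9/(2\Delta_i^2)$, because $e^u-1\le ue^u$. Hence $b\le2C/9$, and $g(\epsilon)$ can be chosen independently of the gaps.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}
Both regret bounds for TS-VHA follow from one inequality for Gaussian odds and Hoeffding's lemma. The number $4$ enters through the Gaussian integral in~\eqref{eq:moment}, which is finite exactly when $a\gamma<4$. For $\gamma<4$, low samples of the best arm cost only a constant, so the factor $H(\beta)+1$ in front of the logarithm in~\cite{PHS} can be dropped. Remark~\ref{rem:four} shows that the same computation gives logarithmic regret at $\gamma=4$ as well. The nonlinear combiner $\mathsf{C3}$ of~\cite{PHS} is not of the form~\eqref{eq:alg}, and is covered neither by their theorem nor by ours.

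\appendices
\section{Inequalities used in the regret analysis}
\label{app:inequalities}
Let $Z$ be a standard normal variable independent of $X$, and let $m=\eb|Z|=\sqrt{2/\pi}$. For real $u$ and $0\le\rho<1$, completing the square gives
\begin{equation}\label{eq:gauss}
\eb e^{uZ}=e^{u^2/2},\qquad
\eb e^{u|Z|}=2e^{u^2/2}\Phi(u),\qquad
\eb e^{\rho(Z+u)^2/2}=\frac1{\sqrt{1-\rho}}\exp\Big(\frac{\rho u^2}{2(1-\rho)}\Big).
\end{equation}

\begin{inequality}[Hoeffding~\cite{Hoeffding}]\label{ineq:hoeffding}
Let $S$ be a sum of $n\ge0$ independent random variables with values in $[0,1]$. For all real $u$ and all $\delta>0$,
\[
\eb e^{u(S-\eb S)}\le e^{nu^2/8},\qquad\Pr(S-\eb S\ge n\delta)\le e^{-2n\delta^2}.
\]
\end{inequality}

\begin{inequality}[Chernoff bound]\label{ineq:tail}
For $z\ge0$, $\Pr(Z>z)\le e^{-z^2/2}$.
\end{inequality}

\begin{inequality}\label{ineq:odds}
For all real $w\le v$, $\ \Omega(w)\le2e^{v^2/2+mw}$.
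\end{inequality}
\begin{IEEEproof}
By~\eqref{eq:gauss}, $\Omega(w)=\eb e^{w|Z|}/\eb e^{-w|Z|}$. The numerator is at most $\eb e^{v|Z|}\le2e^{v^2/2}$. The denominator is at least $e^{-mw}$ by Jensen's inequality.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:A}}
\label{app:lemma}
We have $V_n=\sqrt{\gamma/n}\,\big(\mu_1+\sum_{l=1}^{n-1}(\mu_1-X_{1,l})\big)$. For real $\lambda$, put $u=\lambda\sqrt{\gamma/n}$. Inequality~\ref{ineq:hoeffding} and $u\mu_1\le|u|\le2+u^2/8$ give
\begin{equation}\label{eq:mgf}
\eb e^{\lambda V_n}\le e^{u\mu_1+(n-1)u^2/8}\le e^{2+\gamma\lambda^2/8}.
\end{equation}
Let $\kappa=am\delta\sqrt\gamma$. Inequality~\ref{ineq:odds} with $w=W_n$ and $v=V_n$, raised to the power $a\le1$, gives
\[
\Omega(W_n)^a\le2e^{-\kappa\sqrt n}\,e^{aV_n^2/2+amV_n}.
\]
Write $e^{aV_n^2/2}=\eb[e^{\sqrt a\,ZV_n}\mid X]$, and apply~\eqref{eq:mgf} conditionally on $Z$:
\begin{equation}\label{eq:moment}
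\eb e^{aV_n^2/2+amV_n}
=\eb e^{(\sqrt a\,Z+am)V_n}
\le e^2\,\eb e^{\gamma(\sqrt a\,Z+am)^2/8}
=\frac{2e^2}{\sqrt{4-a\gamma}}\exp\left(\frac{a^2\gamma}{\pi(4-a\gamma)}\right).
\end{equation}
The last step is~\eqref{eq:gauss} with $\rho=a\gamma/4<1$ and $u=m\sqrt a$. This bound does not depend on $n$, and
\begin{equation}\label{eq:sum}
\sum_{n\ge1}2e^{-\kappa\sqrt n}\le\int_0^\infty2e^{-\kappa\sqrt x}\,dx=\frac4{\kappa^2}=\frac{18\pi}{a^2\gamma\Delta_i^2}.
\end{equation}
The product of the right sides of~\eqref{eq:moment} and~\eqref{eq:sum} is $C/\Delta_i^2$. Together with~\eqref{eq:odds}, this proves the lemma. \hfill$\blacksquare$

\begin{remark}\label{rem:four}
Since $V_n\le\sqrt{\gamma n}$, we have $W_n\le(1-\delta)V_n$, so Inequality~\ref{ineq:odds} also applies with $v=(1-\delta)V_n$. For $a=1$, the Gaussian integral in~\eqref{eq:moment} then becomes $\eb e^{\gamma((1-\delta)Z+m)^2/8}$, which is finite when $\gamma(1-\delta)^2<4$. In particular, at $\gamma=4$, Term~\eqref{eq:A} is bounded in $T$ and the regret on each fixed instance is $O(\ln T)$. Compare~\cite{KimTewari} for samples centred at the ordinary mean.
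\end{remark}

\end{document}
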